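# Near optimal configurations at the de Almeida–Thouless point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the lowest energy grows with the distance $d$ from the ground state in the $\pm J$ spin glass with a Gaussian random field, on a random graph of connectivity three. For fields at or above the zero-temperature de Almeida–Thouless point we prove that, in the thermodynamic limit and for small $d$, the excess energy per spin is $td^2+d^{5/2}$ up to constant factors. Here $t$ is the stability margin of the replica symmetric solution. At the critical point the exponent is therefore $5/2$, and an $\varepsilon$-coupling moves the ground state by order $\varepsilon^{2/3}$. Frustration is essential: the critical random-field ferromagnet obeys the same cavity equations but moves by at least order $\varepsilon^{1/3}$.

## I. INTRODUCTION

A first description of the landscape of a random optimization problem is given by $e(d)$, the least excess energy per variable at distance $d$ from the optimum. If $e(d)$ stays positive in the thermodynamic limit for every $d>0$, the problem has the *asymptotic essential uniqueness* property of Aldous [1]. Aldous and Percus [2] proposed to classify such problems by the exponent in $e(d)\sim d^\alpha$. They found $\alpha=2$ for spanning trees and $\alpha=3$ for mean field matchings and tours. The value 2 was later proved for spanning trees and for a dynamic programming problem [3,4].

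Pagnani, Parisi and Ratiéville [5] studied this quantity by writing cavity equations for a system repelled from its own ground state, a perturbation known as $\varepsilon$-coupling. For matching they also obtained $\alpha=3$. For the spin glass in a field on the Bethe lattice they used the method to locate the de Almeida–Thouless (AT) point [6], below which the replica symmetric solution is inconsistent. Together, the two halves of their paper suggest a question that does not seem to have been asked: *what is $\alpha$ at the AT point itself?*

We prove that $\alpha=5/2$, and we obtain the crossover to $\alpha=2$ at larger fields. We work at connectivity three, the main case of [5]. However, we take $\pm1$ couplings and Gaussian fields, whereas [5] has Gaussian couplings and a uniform field.

The closest earlier works describe this critical point by the cavity method. The instability condition is derived in [7]. Perrupato *et al.* [8] found, by an expansion and numerically, that the extreme cavity fields separate exactly at the AT point. We need one half of this statement and include a proof. Angelini *et al.* [9] showed that the clusters of spins that can be reversed at almost no cost have the statistics of critical percolation. These clusters are our building blocks. Our problem is to find the cost of reversing a positive density of them at once.

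The answer can be guessed as follows. At criticality, clusters of about $m$ spins and of cost less than $x$ cover a fraction $d\sim xm^{-1/2}$ of the graph. Two clusters joined by an unsatisfied bond repel each other, and such contacts become common when $md\sim1$. This gives $x\sim d^{1/2}$ and an energy per spin $xd/m\sim d^{5/2}$. The main work is to prove that no configuration does better. This cannot be done on the tree alone, and our proof uses rewirings of the finite graph. It does not assume replica symmetry for the coupled system.

Section II defines the model and states the results. Section III describes the ground state and its elementary excitations. The upper and lower bounds on the energy are proved in Secs. IV and V. Section VI treats the ferromagnet, and Sec. VII discusses what remains open.

## II. THE SPIN GLASS IN A RANDOM FIELD

### A. The model

Attach three half-edges to each of $N$ vertices, with $N$ even, and pair them uniformly at random. The Hamiltonian is

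$$H(\sigma)=-\sum_{uw}J_{uw}\sigma_u\sigma_w-\sum_v\eta_v\sigma_v,\qquad \sigma_v=\pm1. \tag{1}$$

The couplings are uniform in $\{\pm1\}$. The fields have the centered Gaussian density $\gamma$ of standard deviation $b$. All these variables are independent. The ground state $\sigma^*$ is almost surely unique, as are all the optimizers used below.

Let $\Delta(S)$ be the energy needed to reverse the spins of a set $S$ in $\sigma^*$, and put

$$e_N(d)=\frac1N\min_{|S|\ge dN}\Delta(S). \tag{2}$$

We write "whp" for "with probability tending to one as $N\to\infty$, all other parameters being fixed". Such statements also hold on a uniform simple 3-regular graph, since the pairing is simple with probability bounded away from zero [10].

### B. The cavity equations

Write $[h]=\max(-1,\min(1,h))$. On a tree the zero-temperature cavity fields and total fields are

$$h_{u\to w}=\eta_u+\sum_{z\sim u,\,z\ne w}J_{uz}[h_{z\to u}],\qquad h_v=\eta_v+\sum_{u\sim v}J_{uv}[h_{u\to v}]. \tag{3}$$

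A fixed boundary spin corresponds to $[h]=\pm1$. On a tree, a gauge transformation makes all couplings $+1$ without changing the law of the fields. The law $\mu$ of $[h]$ then evolves by the map $T$, where $T\mu$ is the law of $[\eta+u_1+u_2]$ with $u_1,u_2$ independent of law $\mu$.

From now on $b\ge1$. For a symmetric law $\nu$ on $[-1,1]$, put $W_\nu(x)=\nu([-x,x])$ for $0\le x<1$. For even smooth $f$ we have

$$\int f\,d\nu=f(1)-\int_0^1f'W_\nu,\qquad\text{and}\qquad W_{T\nu}(x)=\int(\mathbf 1_{[-x,x]}*\gamma*\nu)\,d\nu . \tag{4}$$

Since $|(\mathbf 1_{[-x,x]}*\gamma)'|\le\gamma(0)<0.4$, the map $T$ contracts the supremum distance between the functions $W$ by a factor $0.8$. It therefore has a unique symmetric fixed point $\nu_0$, which is continuous in $b$.

Call an integrable function *bell-shaped* if it is nonnegative, even, and nonincreasing on $[0,\infty)$. Such functions are mixtures of indicators of centered intervals, so their class is closed under convolution.

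For symmetric $\nu$ on $[-1,1]$, the function $\gamma*\nu$ is bell-shaped. Indeed $(\log\gamma*\nu)''=-b^{-2}+b^{-4}V\le0$, where $V\le1$ is the variance of a tilted version of $\nu$. Changing the two copies of $\nu$ in (4) one at a time, as in Birnbaum's comparison of peakedness [11], gives

$$W_\nu\le W_{\nu'}\quad\Longrightarrow\quad W_{T\nu}\le W_{T\nu'} . \tag{5}$$

### C. The AT point

Small perturbations of the cavity fields are propagated by the operator

$$(Lf)(x)=2\int_{-1}^1(\gamma*\nu_0)(x-x')f(x')\,dx'$$

on $L^2[-1,1]$. Its kernel is positive, continuous and symmetric. Its norm $\Lambda(b)$ is thus an eigenvalue with a positive even eigenfunction $\phi$, which we normalize by $\int\phi=1$. The AT condition is $\Lambda=1$ [7].

The function $\Lambda$ is continuous, and $\Lambda\le4\gamma(0)<1$ for $b\ge1.6$. Let us check that $\Lambda(1)>1$. For $b=1$ put

$$f(z)=\mathbb E(2-|z+\eta|)^+,\quad P(x)=\tfrac12\mathbb P(|\eta|\le x),\quad Q(x)=\tfrac12\mathbb P(|\eta+2|\le x).$$

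A constant trial function gives $\Lambda\ge\int f\,d\nu_0$. One has $-f'=2(P-Q)\ge0$ on $[0,1]$. Applying (5) to the uniform law on $\{\pm1\}$ gives $W_{\nu_0}\ge P+Q$. Finally, $Q'(x)=e^{-2}\gamma(x)\cosh2x$ increases on $[0,1]$, so $Q(x)\le xQ(1)$. Hence

$$\Lambda(1)\ge f(1)+2\int_0^1P^2-\tfrac23Q(1)^2>1.0008 .$$

Here we used $f(1)=0.91706\ldots$, $Q(1)=0.07865\ldots$, and

$$\int_0^1P^2=P(1)^2+2\gamma(1)P(1)-\frac{\operatorname{erf}(1)}{2\sqrt\pi}=0.04398\ldots$$

The AT point $b_c$ is the first instability met on lowering the field, that is, the largest solution of $\Lambda(b)=1$. We have shown that $1<b_c<1.6$. Numerically $b_c\simeq1.037$ [8]. We set

$$t=1-\Lambda(b),$$

which vanishes at $b_c$ and is positive above it.

### D. The $\varepsilon$-coupling and the results

The $\varepsilon$-ground state minimizes $H(\tau)+\frac\varepsilon2\sum_v\sigma_v^*\tau_v$, with $\varepsilon>0$. It is obtained by reversing the set $S_\varepsilon$ that attains

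$$\Gamma_N(\varepsilon)=\frac1N\max_S\big(\varepsilon|S|-\Delta(S)\big). \tag{6}$$

Its distance from the ground state is $d_N(\varepsilon)=|S_\varepsilon|/N$.

Fix any $B>b_c$. The positive constants $c,C$, and those implied by $\asymp$ (equality up to constant factors), depend only on $B$.

**Theorem 1.** *Consider the model (1) with $b_c\le b\le B$. For all fixed positive $d$ and $\varepsilon$ smaller than a constant, whp*

$$e_N(d)\asymp td^2+d^{5/2}, \tag{7}$$

$$d_N(\varepsilon)\asymp\frac{\varepsilon}{t+\varepsilon^{1/3}},\qquad \frac{\Delta(S_\varepsilon)}N\asymp\frac{\varepsilon^2}{t+\varepsilon^{1/3}} . \tag{8}$$

In particular, asymptotic essential uniqueness still holds at $b_c$. There $\alpha=5/2$ and $d_N(\varepsilon)\asymp\varepsilon^{2/3}$.

**Theorem 2.** *Replace all couplings in (1) by $+1$ and take $b=b_c$. For every sufficiently small fixed $\varepsilon>0$, whp $d_N(\varepsilon)\ge c\,\varepsilon^{1/3}$.*

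The two models are gauge equivalent on every tree. Their responses are therefore not determined by what is seen in finite neighborhoods.

## III. THE GROUND STATE AND ITS DROPLETS

### A. Independence of the boundary

**Lemma 1.** *For $b\ge b_c$, a cavity field computed on a tree of depth $R$ converges almost surely as $R\to\infty$, uniformly in the boundary spins. The limit $[h]$ has law $\nu_0$.*

*Proof.* Use the gauge $J\equiv1$, in which (3) is monotone. For a law $\mu$ with reflection $\bar\mu$, put

$$\nu=\tfrac12(\mu+\bar\mu),\qquad G(x)=\mu((x,\infty))-\bar\mu((x,\infty)).$$

Then $\mu=\nu-G'/2$ in the sense of distributions. Expanding $\mu*\mu$ shows that the pair $(\tilde\nu,\tilde G)$ associated with $T\mu$ satisfies

$$\tilde G=2\gamma*\nu*G\ \text{ on }(-1,1),\qquad W_{\tilde\nu}=W_{T\nu}+\tfrac12(\gamma*G*G)' . \tag{9}$$

Start from the plus boundary, for which $G=\mathbf 1_{[-1,1]}$ and $W_\nu=0$. By (5) and (9), at every iteration $G$ is bell-shaped and $W_\nu\le W_{\nu_0}$. The iterates decrease stochastically to a fixed point with the same two properties.

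Suppose that $G\ne0$ at this fixed point. Then $(\gamma*G*G)'<0$ on $(0,1)$, so (9) gives $W_\nu<W_{\nu_0}$ there. By (4),

$$\|G\|^2=2\int\gamma*G*G\,d\nu<2\int\gamma*G*G\,d\nu_0=\langle G,LG\rangle\le\Lambda\|G\|^2 .$$

This is impossible since $\Lambda\le1$. So $G=0$, and the plus and minus limits both have law $\nu_0$. Being ordered, they coincide. Every other boundary condition lies between them. ∎

Call a vertex *determined* if its ball of radius $R$ is a tree and the ground state of this ball has the same central spin for all boundary conditions. Since $h_v$ has a density, Lemma 1 shows that all but a fraction $o(1)$ of the vertices are determined. Here and below, $o(1)$ refers to $N\to\infty$ followed by $R\to\infty$.

The configuration $\sigma^*$ is optimal in every ball, given its own boundary spins. It follows that the vertex average of any bounded function of $(J,\eta,\sigma^*)$ on a ball of fixed radius converges in probability to its expectation on the infinite tree, where $\sigma^*_v=\operatorname{sign}h_v$.

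### B. The gauge of the ground state

Unless otherwise stated, we now gauge each instance so that $\sigma^*\equiv+1$. The resulting law is the original one conditioned on the ground state being all plus. Positive edges are the satisfied bonds, and negative edges are the unsatisfied ones.

Let $n_v$ be the indicator of $v\in S$, let $k_v$ be the number of negative half-edges at $v$, and let $U(S)$ be the number of negative edges inside $S$. Then

$$\Delta=\Delta_0+4U,\qquad \Delta_0(S)=2\sum_v(\eta_v-k_v)n_v+2\sum_{uw\text{ positive}}|n_u-n_w| . \tag{10}$$

Thus $\Delta_0$ is the energy of a ferromagnet. In particular it is submodular:

$$\Delta_0(S\cup K)+\Delta_0(S\cap K)\le\Delta_0(S)+\Delta_0(K).$$

On the tree, call $u\to w$ *open* if $|h_{u\to w}|<1$ and *stiff* if $h_{u\to w}>1$. Since $h_u>0$, almost surely one of the two holds.

A negative edge is stiff in both directions. Indeed $h_u,h_w>0$ reads $h_{u\to w}>[h_{w\to u}]$ and $h_{w\to u}>[h_{u\to w}]$, and these inequalities are incompatible if either field is at most 1.

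**Lemma 2.** *For $b\ge b_c$, $\ \mathbb E\min_S\Delta_0(S)\ge-o(N)$.*

*Proof.* Let $\tau$ be the ground state of the ferromagnet $\Delta_0$, and let $v$ be a determined vertex. In its ball, let $D$ be the component of $v$ for the positive edges.

With plus boundary spins, the ball has an all-plus ground state for $H$. By the preceding remark, each negative edge entering $D$ then contributes exactly $-1$ to (3).

Now replace the boundary spins that lie in $D$ by their values in $\tau$. The contributions of those negative edges do not change. The recursion on $D$ is thus the one that computes $\tau_v$. Since $v$ is determined, $\tau_v=+1$.

The minimizer $S$ therefore has expected size $o(N)$, and $\Delta_0(S)\ge-4U(S)\ge-6|S|$. ∎

### C. The droplets

The *droplet* $K_v$ consists of $v$ and all vertices joined to it by a path of open edges directed towards $v$. It is the avalanche of [9]. The edges entering it are stiff, so summing (3) over a finite droplet gives

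$$\Delta(K_v)=2h_v .$$

Let $K_v^x\subset K_v$ be defined in the same way, with the condition $|h_{u\to w}|<1-x$.

**Lemma 3.** *For $b_c\le b\le B$, $0\le x\le\frac12$ and $m\ge1$,*

$$\mathbb E\min(|K_v^x|,m)\asymp\frac1{t+x+m^{-1/2}} . \tag{11}$$

*In particular, droplets are almost surely finite.*

*Proof.* We use the gauge $J\equiv1$ and the ghost field device of percolation theory [12]. Mark each vertex independently with probability $\theta=1/m$, and put $I_x=(-1+x,1-x)$.

Let $\psi$ be the density of $h_{u\to w}$ restricted to the following event: the field lies in $I_x$, and the cluster of such edges behind it, $u$ included, contains a mark. Inclusion–exclusion over the two children gives

$$\psi=\mathbf 1_{I_x}\big(\theta\,\gamma*\nu_0*\nu_0+(1-\theta)g\big),\qquad g=\gamma*(2\nu_0*\psi-\psi*\psi).$$

Taking the scalar product with $\phi$, we obtain

$$t\langle\phi,\psi\rangle+\langle\phi,\gamma*\psi*\psi\rangle+\int_{I_0\setminus I_x}\phi g+\theta\int_{I_x}\phi g=\theta\int_{I_x}\phi\,(\gamma*\nu_0*\nu_0).$$

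Put $z=\int\psi$. Since $\gamma\asymp1$ on $[-3,3]$, we have $\phi\asymp1$ and $g\asymp z$ on $I_0$. Thus $z(t+z+x+\theta)\asymp\theta$, which gives $z\asymp\theta/(t+x+\sqrt\theta)$.

The probability that $K_v^x$ contains a mark is $1-(1-\theta)(1-z)^3\asymp z$. It is also comparable to $\theta\,\mathbb E\min(|K_v^x|,m)$. ∎

On the finite graph we need local versions of these notions.

- An edge $u\to w$ is *$R$-stiff* if the neighborhood of depth $R$ behind $u$ is a tree on which $h_{u\to w}>1$ for all boundary spins. This forces the ground state spin at $u$ to be $+1$.
- A set $K\ni v$ is an *$R$-droplet at $v$* if it induces a tree of positive edges, all entering edges are $R$-stiff, and all cavity fields directed towards $v$ inside $K$ lie in $(-1,1)$. These fields are computed with $[h]=1$ on the entering edges.

On the infinite tree an $R$-droplet is a droplet, and every droplet is an $R$-droplet for large $R$. In the counts below we omit the $o(N)$ vertices whose relevant neighborhood contains a cycle.

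## IV. BUILDING NEAR OPTIMAL CONFIGURATIONS

In this section we prove that whp

$$e_N(d)\le C(td^2+d^{5/2}). \tag{12}$$

### A. Large and cheap droplets

Take $\omega>0$ with $t\le\omega\le1$, put $m=\omega^{-2}$, and let $0<x\le\omega/2$. By Lemma 3,

$$\mathbb E\min(|K_v^x|,m)\ge c\sqrt m,\qquad \mathbb E\min(|K_v|,r)\le C\sqrt r\quad\text{for all }r>0.$$

Consequently

$$\mathbb P(|K_v^x|\ge\kappa m)\ge(c-C\sqrt\kappa)\,\omega,\qquad \mathbb P(|K_v|>Mm)\le C\omega/\sqrt M.$$

Fix a small constant $\kappa$ and then a large constant $M$. Call $v$ *good* if

$$|K_v^x|\ge\kappa m,\qquad |K_v|\le Mm,\qquad h_v<x .$$

In the original gauge, $\eta_v$ is independent of the three branches at $v$, which determine $K_v$ and $K_v^x$. Hence $v$ is good with probability at least $cx\omega$. Likewise,

$$\mathbb P(|K_v|\ge\kappa m,\ h_v<x)\le Cx\omega. \tag{13}$$

A *good droplet* is the droplet of a good vertex. The *core* of a droplet $K$ is $\{u:K_u=K\}$. Distinct droplets have disjoint cores.

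If $0<h_w<x$ and $|h_{u\to w}|<1-x$, then $h_{w\to u}=h_w-h_{u\to w}$ lies in $(-1,1)$. The edge is then open in both directions, so $K_u=K_w$ and $h_u=h_w$. By induction, the core of the droplet of a good vertex $v$ contains $K_v^x$. It therefore has at least $\kappa m$ vertices.

Let $p$ be the density of vertices in the cores of good droplets. These vertices include all good vertices and satisfy the event in (13), so

$$p\asymp x\omega .$$

There are at most $p/(\kappa m)$ good droplets per vertex. If $X_u$ is the number of good droplets containing $u$, then $\mathbb EX_u\le(M/\kappa)p$.

### B. Removing the conflicts

A *conflict* is a negative edge $uw$ together with a good droplet containing $u$ and one containing $w$. We claim that

$$\mathbb E[X_uX_w;\ uw\text{ negative}]\le Cp^2 . \tag{14}$$

In the original gauge, the edge is unsatisfied exactly when both its cavity fields exceed 1 in absolute value and $J_{uw}h_{u\to w}h_{w\to u}<0$. In that case no droplet crosses it, and it acts on $u$ as the field $-\operatorname{sign}h_{u\to w}$.

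On this event $X_u$ equals a function $A_u$ of the half-tree behind $u$. Set $A_u=0$ when $|h_{u\to w}|\le1$. By independence, the left side of (14) is $\frac12(\mathbb EA_u)^2$, while

$$\mathbb EX_u\ge\tfrac12\,\mathbb P(|h_{w\to u}|>1)\,\mathbb EA_u\ge c\,\mathbb EA_u .$$

This proves (14).

Now use good $R$-droplets on the graph, with $R$ large. Whp their cores cover at least $pN/2$ vertices, their number is at most $CpN/m$, and there are at most $Cp^2N$ conflicts.

Discard every droplet involved in a conflict. This loses at most $Cmp^2N\le C(x/\omega)pN$ core vertices. If $x/\omega$ is below a suitable constant, the union $S$ of the remaining droplets satisfies

$$|S|\ge pN/4,\qquad U(S)=0 .$$

On subsets of $S$ we have $\Delta_0=\Delta\ge0$. By submodularity, the cost of $S$ is at most the sum of the costs of its droplets:

$$\Delta(S)\le 2x\cdot CpN/m\le Cx^2\omega^3N .$$

Choose $x=C_1d/\omega$, with $C_1$ large enough that $p/4\ge d$. Then choose $\omega=\max(t,C_2\sqrt d)$, with $C_2$ large enough that $x/\omega$ is as small as required. We obtain $\Delta(S)\le C\omega d^2N$, which is (12).

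## V. THE COST OF FRUSTRATION

### A. A softened problem

Fix $0<\delta\le\frac12$. In this section $m=1/\delta$ and $\omega=t+\sqrt\delta$. Lemma 3 gives

$$\mathbb E[|K_v|;\,|K_v|\le m]\le C/\omega,\qquad \mathbb P(|K_v|>m)\le C\delta/\omega . \tag{15}$$

We weaken the repulsion in (10) from 4 to a value $y\in(0,4]$, and consider

$$F(S)=\varepsilon|S|-\Delta_0(S)-yU(S).$$

Let $S^*$ be its maximizer, and put $D_N(\varepsilon)=\mathbb E|S^*|/N$. We have $F(S^*)\ge N\Gamma_N(\varepsilon)\ge0$, so Lemma 2 gives

$$\mathbb E\Gamma_N(\varepsilon)\le\varepsilon D_N(\varepsilon)+o(1),\qquad y\,\mathbb EU(S^*)/N\le\varepsilon D_N(\varepsilon)+o(1). \tag{16}$$

We shall show that a large $S^*$ would contain too many negative edges for (16) to hold. The relevant quantity is the *margin*

$$Y_v=\max_{S\ni v}F(S)-\max_{S\not\ni v}F(S),$$

which is positive exactly on $S^*$.

Assume $\varepsilon\le1$. Call a vertex *frozen* if $\eta_v>4$. Its spin is $+1$ in any ground state. Removing it from a set increases $F$ by at least $2\eta_v-7>0$. It therefore belongs to no maximizer of $F$, even when other vertices are forced into the set. The other vertices have $\eta_v\in[-3,4]$.

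We use the following version of the switching method [10]. Consider instances with some distinguished vertices and directed edges. A *surgery* is an injective map of such objects which

- re-pairs half-edges or changes the signs of couplings,
- translates at most two fields lying in $[-3,4]$ by $\pm2$, and
- keeps the ground state all plus.

The law of our instances has density proportional to $\prod_v\gamma(\eta_v)$ on the set where the ground state is all plus. Hence the expected number of objects in the domain of a surgery is at most $C$ times the expected number in its image.

### B. Many reversed spins have a negative edge

**Lemma 4.** *The expected number of negative directed edges $v\to w$ with $v\in S^*$ is at least $N(cD_N(\varepsilon)-o(1))$.*

*Proof.* Whp every set $S$ in the pairing model has at least $c\min(|S|,N-|S|)$ boundary edges [13]. A positive fraction of the vertices are frozen, so $S^*$ has whp at least $c|S^*|$ boundary edges. It suffices to map the positive ones to negative ones.

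Let $vw$ be positive, with $v\in S^*$ and $w\notin S^*$. Make the edge negative and add 2 to $\eta_v$.

If $w$ is not frozen, add 2 to $\eta_w$ as well. This increases $\Delta$ by $8n_vn_w$ and decreases $F$ by $(4+y)n_vn_w$.

If $w$ is frozen, leave $\eta_w$ unchanged. Only sets avoiding $w$ matter, and on these $\Delta$ and $F$ do not change.

In both cases the ground state and $S^*$ are preserved, so each case is a surgery. ∎

### C. Few reversed spins have a small margin

**Lemma 5.** *For any vertex $v$,*

$$\mathbb P(0<Y_v\le2y)\le\frac C\omega\big(\varepsilon+y\delta+yD_N(2\varepsilon)\big)+o(1).$$

*Proof.* Put $c_v=\min_{S\ni v}\Delta(S)$ and $a_v=Y_v+c_v$. Condition on everything except $\eta_v$. Then $a_v$ is fixed, and $c_v=2(\eta_v-\zeta)$ for a fixed $\zeta\in[-3,3]$. The conditional law of $\eta_v$ is $\gamma$ restricted to $(\zeta,\infty)$ and normalized, so its density is at most $C$. Therefore

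$$\mathbb P(0<Y_v\le2y)\le C\,\mathbb E\min(a_v^+,2y). \tag{17}$$

Let $S(v)$ maximize $F$ among the sets containing $v$. Suppose that $v$ has an $R$-droplet $K$ with $|K|\le m$. Say that $v$ *leaks* if some positive edge $u\to w$ entering $K$ has both ends in $S(v)$.

If $v$ does not leak, $\Delta_0$ is additive on $S(v)\cap K$ and $S(v)\setminus K$. Moreover $\Delta_0(S(v)\cap K)=\Delta(S(v)\cap K)\ge c_v$. Thus

$$F(S(v))\le F(S(v)\setminus K)+\varepsilon|K|-c_v,$$

which gives $a_v\le\varepsilon|K|$. In view of (15) and (17), it remains to prove

$$\mathbb P(v\text{ leaks})\le CD_N(2\varepsilon)/\omega+o(1). \tag{18}$$

*The surgery.* Let $v$ leak through $u\to w$. Choose a positive edge $u'\to w'$ with both ends frozen, such that the balls of radius $m+R+2$ around $v$ and $w'$ are disjoint trees. Whp there are at least $cN$ choices. Replace the edges $uw$ and $u'w'$ by positive edges $u'w$ and $uw'$, and subtract 2 from $\eta_u$.

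In the new ground state, $u'$ and $w'$ are plus. The cavity field of $u$ exceeds $-1$ for all boundary spins, and $w'$ adds $+1$, so $u$ is plus too. On sets avoiding $u,u',w'$ the function $\Delta$ is unchanged. The new ground state is therefore all plus. The edge $u'\to w$ is $R$-stiff, so $K$ is still an $R$-droplet at $v$.

Consider the sets that contain $w$ and avoid $u',w'$. On these sets the affected terms of $\Delta_0$ were $2(1-n_u)$. They are now $2+2n_u-4n_u$, which is the same. So the old $S(v)$ is the maximizer of the new $F$ among the sets containing $v$ and $w$. Call this maximizer $S(v,w)$. In particular, $u\in S(v,w)$.

*The count.* In the image we distinguish $v$, $u'\to w$ and $u\to w'$, which makes the map injective.

A droplet $K$ has $|K|+2$ entering edges. By (15), whp there are at most $CN/\omega$ choices of $(v,\,u'\to w)$. Given these, there are at most $3|S(v,w)|$ choices of $u\to w'$.

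It remains to bound $|S(v,w)|$. Adding $v$ and $w$ to $S^*$ shows that $F(S(v,w))\ge\max F-E$, where $E=C(1+\max_z|\eta_z|)$ is whp $o(N)$. Let $S^{**}$ be the maximizer at parameter $2\varepsilon$. Then

$$F(S^{**})+\varepsilon|S^{**}|\ge F(S(v,w))+\varepsilon|S(v,w)|,$$

so $|S(v,w)|\le|S^{**}|+E/\varepsilon$.

Comparing the domain with the image gives

$$cN^2\,\mathbb P(v\text{ leaks})\le CN^2D_N(2\varepsilon)/\omega+o(N^2),$$

which is (18). ∎

### D. Spins with a large margin must meet

Let $\rho N$ be the expected number of negative directed edges $v\to w$ with $Y_v>2y$.

**Lemma 6.** *We have $\rho^2\le C\,\mathbb EU(S^*)/N+o(1)$.*

*Proof.* All but $o(N)$ of the negative edges are $R$-stiff in both directions. Take two such edges $v\to w$ and $v'\to w'$, with $Y_v,Y_{v'}>2y$, whose neighborhoods of radius $R+1$ are disjoint trees. By Jensen's inequality, the expected number of these pairs is at least $(\rho^2-o(1))N^2$.

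Replace them by negative edges $vv'$ and $ww'$. By stiffness, the four spins remain plus in the new ground state. Since $\Delta$ is unchanged on sets avoiding them, the ground state remains all plus.

The function $\Delta_0$ is unchanged, and $F$ changes by $y(n_v-n_{w'})(n_w-n_{v'})$. This is at most $y$ in absolute value, so each margin changes by at most $2y$. Hence $v$ and $v'$ both belong to the new $S^*$.

The image thus consists of a negative directed edge inside $S^*$ and one other directed edge. There are at most $2U(S^*)\cdot3N$ such pairs. ∎

### E. Proof of Theorem 1

Lemma 4 gives

$$cD_N(\varepsilon)\le\rho+3\,\mathbb P(0<Y_v\le2y)+o(1).$$

By Lemma 6 and (16), $\rho\le C\sqrt{\varepsilon D_N(\varepsilon)/y}+o(1)$. Insert Lemma 5 and write $D=\limsup_ND_N$. We find

$$D(\varepsilon)\le\frac{C\varepsilon}y+\frac C\omega\big(\varepsilon+y\delta+yD(2\varepsilon)\big).$$

Choose $y$ to be a small constant times $\omega$. Then, for every $\varepsilon\le1$,

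$$D(\varepsilon)\le C(\varepsilon/\omega+\delta)+\tfrac14D(2\varepsilon).$$

Iterate this from $\varepsilon=\delta\omega$, keeping $\delta$ and $y$ fixed, until the argument exceeds 1. The geometric series converge, and the remainder is at most $\varepsilon^2$ because $D\le1$. Thus $D(\delta\omega)\le C\delta$. By (16), $\limsup_N\mathbb E\Gamma_N(\varepsilon)\le C\varepsilon\delta$ at $\varepsilon=\delta\omega$.

Next we check that $\Gamma_N$ is self-averaging. We have

$$N\Gamma_N=\min H-\min_\tau\big(H(\tau)-\varepsilon\,\#\{v:\tau_v\ne\sigma_v^*\}\big).$$

Replace each $\sigma_v^*$ by the central spin in the ground state of the isolated ball of radius $R$. This changes $\Gamma_N$ by $o(1)$ in mean absolute value. The new expression for $N\Gamma_N$ changes by $O_R(1)$ under a switching of two edges or a change of one coupling. It changes by $O_R(1+|\eta_v-\eta_v'|)$ under a change of one field. By the switching martingale [10] and the Efron–Stein inequality, its variance is $O_R(N)$. Hence whp

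$$\Gamma_N(\varepsilon)\le C_3\,\varepsilon\delta\qquad\text{for }\ \varepsilon=\delta(t+\sqrt\delta). \tag{19}$$

Every set with $|S|\ge2C_3\delta N$ then has $\Delta(S)\ge C_3\varepsilon\delta N$. Taking $\delta=d/(2C_3)$ gives the lower bound in (7). The upper bound is (12).

For (8), note that the relation in (19) is equivalent to $\delta\asymp\varepsilon/(t+\varepsilon^{1/3})$ up to constants. By (12), for a small constant $\kappa'$,

$$\Gamma_N(\varepsilon)\ge\varepsilon\kappa'\delta-e_N(\kappa'\delta)\ge(\kappa'-C\kappa'^2)\,\varepsilon\delta .$$

So $\Gamma_N(\varepsilon)\asymp\varepsilon\delta$. The two statements of (8) now follow from

$$\Gamma_N(\varepsilon)\le\varepsilon d_N(\varepsilon)\le\Gamma_N(2\varepsilon),\qquad e_N(d_N(\varepsilon))\le\Delta(S_\varepsilon)/N\le\varepsilon d_N(\varepsilon).\qquad∎$$

## VI. THE FERROMAGNET

In a ferromagnet an unsatisfied bond always joins a plus spin to a minus spin. The surgery of Lemma 6 is then not always available, and all conflicts can be avoided by reversing spins of one sign only. This is what a uniform field does.

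*Proof of Theorem 2.* Keep the gauge $J\equiv1$. Add $\beta=\varepsilon/4$ to every field, and let $S$ be the set on which the ground state changes. Optimality of the new ground state gives $\Delta(S)\le2\beta|S|$. Hence

$$d_N(\varepsilon)\ge\Gamma_N(\varepsilon)/\varepsilon\ge|S|/(2N).$$

Let $\mu$ be the limit of the shifted cavity recursion started from the minus boundary. By Lemma 1 it dominates $\nu_0$ stochastically. Define $\nu$ and $G$ as in that lemma. Then $G\ge0$, and $M:=\int G$ is twice the mean of $\mu$.

Let $u_1,u_2,u_3$ be independent of law $\mu$. By monotonicity, the fraction of plus spins in the shifted ground state is whp at least

$$\mathbb P(\eta+u_1+u_2+u_3>0)-o(1)\ge\tfrac12+cM-o(1).$$

Without the shift this fraction tends to $\frac12$. So $|S|/N\ge cM-o(1)$.

The shift raises the tail probabilities in $(-1,1)$ by amounts comparable to $\beta$. Thus (9) and the contraction property give

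$$G\ge2\gamma*\nu*G+c\beta\ \text{ on }(-1,1),\qquad \|W_\nu-W_{\nu_0}\|_\infty\le C(\beta+M^2).$$

Take the scalar product of the first inequality with $\phi$. By (4), replacing $\nu$ by $\nu_0$ produces an error of at most $CM(\beta+M^2)$. Since $\Lambda=1$, the linear terms cancel, leaving

$$c\beta\le CM(\beta+M^2).$$

Therefore $M\ge c\beta^{1/3}$. ∎

## VII. CONCLUSIONS AND PERSPECTIVES

For the $\pm J$ spin glass in a Gaussian field at connectivity three, the exponent of near optimal configurations is 2 above the AT point and $5/2$ at it. The crossover occurs at $d\sim t^2$, or $\varepsilon\sim t^3$. The critical value lies strictly between the two classes found in [2]. It results from two mechanisms: the critical branching of the droplets, and their repulsion through the unsatisfied bonds.

Several questions remain open.

- Our surgeries translate individual fields and exchange bonds of equal strength. They do not cover the Gaussian couplings and uniform field of [5], although we expect the same exponents there.
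- Our proof of Lemma 1 is specific to connectivity three.
- For the ferromagnet, Theorem 2 suggests $\alpha=4$, but we have bounded the response only from below.
- We have not determined the amplitude of the $d^{5/2}$ law. In the construction of Sec. IV, the optimal scale is the one at which a droplet has a number of conflicts of order one. Choosing the best droplets then resembles a weighted independent set problem on a sparse random graph. The amplitude may therefore require replica symmetry breaking in the coupled system, even though the unperturbed ground state does not.
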